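# Which Agent Leads the Pack? The Minimax Rate of Nonconvex Distributed Learning with Markovian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax rate at which $N$ agents can find a stationary point of a smooth nonconvex objective when each agent samples from its own Markov chain. The result holds at every finite horizon, for every profile of mixing times and noise levels, and on every connected network. With noise level $\sigma$ and target gradient norm $\epsilon$, the slowest $\epsilon/\sigma$ fraction of the agents can be disregarded, but every algorithm pays the mixing time of the next agent once per descent step. This cost persists for arbitrarily many agents started in stationarity, so linear speedup must saturate. When every sample loss is smooth, we give a finite-time bound for Unified Distributed SGD in which a trimmed mean of the mixing times replaces this quantile. We also show that its step-size condition is necessary up to logarithms.

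## 1 Introduction

Consider $N$ agents who minimize $f=\frac1N\sum_{i=1}^N f_i$, where $f_i(\theta)=\mathbb E_{X\sim\pi_i}[F_i(\theta,X)]$. Agent $i$ sees its data along a Markov chain $\{X_n^i\}$ with stationary law $\pi_i$ and mixing time $\tau_i$. Many methods for this problem are instances of Unified Distributed SGD (UD-SGD) [1, 2],
$$\theta^i_{n+1}=\sum_{j=1}^N \mathbf W_n(i,j)\big(\theta^j_n-\gamma\nabla F_j(\theta^j_n,X^j_n)\big),\tag{1}$$
where the doubly stochastic matrices $\mathbf W_n$ describe gossip, local steps or server averaging.

**Asymptotic vs. Finite-Time Behavior:** Hu, Ma and Eun [1] proved a central limit theorem for UD-SGD whose covariance has one summand per agent. Asymptotically, the worst agent therefore has no special role. They noted that finite-time bounds [3, 4, 5] see only a common or a largest mixing time, and left open a finite-time theory that distinguishes the agents [1, Appendix H]. Settling which agent sets the pace requires such an upper bound together with a lower bound for all algorithms.

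**Limitations of Existing Bounds:** For one agent and nonconvex $f$, upper bounds linear in the mixing time are known [6, 7, 8]. The lower bounds in those works concern hitting times [7] or strongly convex objectives [8].

The closest multi-agent result is that of Huynh et al. [9], who analyze minibatch SGD under the smoothness and noise conditions used here. Their bound improves as $1/N$, but carries a density ratio $C_\infty$ of the joint chain, which can be exponential in $N$. Averages of mixing times appear in generalization bounds [10]. For independent samples, optimal rates are known for one agent [11, 12] and for networks [13], and unequal computation times and variances have also been studied [14, 15].

| Reference | Analysis | Dependence on the agents' chains | Matching nonconvex lower bound |
|---|---|---|---|
| [12, 13] | Finite-time | i.i.d. only | ✓ |
| [6, 8] | Finite-time | Single agent | × |
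| [3, 4, 5] | Finite-time | Common or largest mixing time | × |
| [9] | Finite-time | Gap and $C_\infty$ of the joint chain | × |
| [1] | Asymptotic | Every agent | × |
| This work | Finite-time | Every agent | ✓ |

**Our Contributions:**

- We find the minimax rate over all randomized first-order algorithms, with no logarithmic gap (Theorem 3.1). Besides a variance term resembling the covariance in [1], it has a term that does not decrease with $N$.
- We identify the agent that sets the pace: it is the $\lceil N\epsilon/\sigma\rceil$-th slowest (Corollary 3.2). For methods that see only averaged gradients, this holds even when all local objectives coincide (Corollary 3.3).
- Under the per-sample smoothness assumed in [1], we bound UD-SGD agent by agent, with no stability assumption (Theorem 3.4). The dependence of its step size on the mixing times is nearly optimal (Theorem 3.5).

## 2 Preliminaries

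**Basic Notations:** Norms are Euclidean or spectral, and $\mathbf J=\mathbf 1\mathbf 1^T/N$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. We write $\xi_i(\theta,x)=\nabla F_i(\theta,x)-\nabla f_i(\theta)$.

**Model Description:** The agents are the nodes of a connected graph $\mathcal G$. In round $n=0,\dots,T-1$, agent $i$ chooses at most $Q$ points of $\mathbb R^d$ and then receives the value and gradient of $F_i(\cdot,X_n^i)$ at each. Here $Q\ge1$ is any fixed integer. After every $K$-th round, neighbors exchange arbitrary messages. The agents may share randomness, and at the end agent 1 returns a point $\hat\theta$. The communication delay is $\chi=K\operatorname{diam}(\mathcal G)$, with $\chi=1$ if $N=1$.

**Assumption 2.1** (Mixing). The chains are independent, finite and ergodic, with arbitrary initial laws. For integers $\tau_i\ge1$, their kernels satisfy
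$$\max_{x,x'}\|P_i^{\tau_i}(x,\cdot)-P_i^{\tau_i}(x',\cdot)\|_{\rm TV}\le\tfrac12 .$$

This distance is submultiplicative in the number of steps. Hence every vector-valued $g$ with $\pi_i$-mean zero obeys
$$\|P_i^kg\|_\infty\le2\cdot2^{-\lfloor k/\tau_i\rfloor}\|g\|_\infty.\tag{2}$$

**Assumption 2.2** (Smooth objective and bounded noise). Each $F_i(\cdot,x)$ is continuously differentiable, $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. For some $\sigma_i>0$, we have $\|\xi_i(\theta,x)\|\le\sigma_i$ for all $\theta,x$.

Uniform noise bounds are standard under Markovian sampling [8, 9]. As in the minibatch analysis of [9], the constant $L$ constrains only $f$, and the $f_i$ may differ arbitrarily. The minimax error is
$$\mathfrak M(T)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat\theta)\|,$$
where the instances are those on $\mathbb R^d$ that satisfy Assumptions 2.1 and 2.2.

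The next assumption is used only for UD-SGD.

**Assumption 2.3** (Smooth samples and communication). Each $\nabla F_i(\cdot,x)$ is $L$-Lipschitz, and $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere. The matrices $\mathbf W_n$ are doubly stochastic, mutually independent, and independent of the chains.

We measure the communication pattern by
$$\Omega=\max_{n\le T}\sum_{s<n}\beta_s\cdots\beta_{n-1},\qquad \beta_n=\|\mathbb E[\mathbf W_n^T\mathbf W_n]-\mathbf J\|^{1/2}.$$
If $\beta_n^2\le C_1<1$ at least once in any $K$ consecutive rounds, as in [1, Assumption 2.5] with bounded intervals, then $\Omega\le2K/(1-C_1)$. Full averaging gives $\Omega=0$.

## 3 Finite-Time Analysis

**Minimax Rate:** For integers $t\ge1$, define
$$b(t)=\frac1N\sum_{i=1}^N\sigma_i2^{-t/\tau_i},\qquad v(t)=\frac1N\Big(\sum_{i=1}^N\frac{\sigma_i^2\tau_i}{\tau_i+t}\Big)^{1/2}.$$
If $t$ rounds are spent on one gradient, $v(t)$ measures its sampling error and $b(t)$ measures what the chains still remember of earlier rounds.

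**Theorem 3.1.** *For all $T,N\ge1$, $L,\Delta>0$, all profiles $(\sigma_i,\tau_i)$, and all $\mathcal G,K,Q$,*
$$\mathfrak M(T)\asymp\mathcal R(T):=\min\Big\{\sqrt{L\Delta},\ \min_{t\ge1}\Big[\sqrt{\tfrac{L\Delta(t+\chi)}T}+b(t)+v(t)\Big]\Big\}.$$
*The lower bound holds with every chain started in stationarity.*

The upper bound, in Appendix A, is attained by minibatch SGD with a pause before each batch. The lower bound is in Appendix B, and its main content is the term $b$.

In stationarity, the averaged gradient at a fixed point is unbiased and has error of order $N^{-1/2}$. One might therefore expect $b$ to be an artifact of the analysis. In our hard instance, however, no algorithm can advance without combining replies from all agents, and this writes one bit of every agent's state into the query point. An agent that recognizes its own bit withholds the next descent direction. The algorithm must then wait for the chains to forget, and the same happens at every stage.

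*Remark 1* (Origin of the tools). Chains of hidden directions, random embeddings and the map $\rho$ below come from [11, 12]. Splitting a chain between distant agents comes from [13, 16], and Gaussian conditioning is used as in [17]. Iterates that encode their samples appear in adaptive data analysis and stochastic convex optimization [18, 19, 20], and zero-sum masks appear in secure aggregation [21]. The new step forces this encoding on every algorithm, for all agents and at every stage, while $f$ stays smooth. We also recall a 2026 preprint on the $\epsilon^{-4}$ lower bound for one agent with bounded i.i.d. noise. We cannot give a verified reference, do not rely on it, and claim no priority for that case.

**Impact of Each Agent's Mixing Time:** Suppose $\sigma_i=\sigma$ and $\tau_1\ge\dots\ge\tau_N$. For $\epsilon\le\min\{\sigma/2,\sqrt{L\Delta}\}$, put
$$q=\lceil N\epsilon/\sigma\rceil,\qquad\bar\tau_q=\frac1N\sum_{i\ge q}\tau_i,\qquad \mathcal T=\frac{L\Delta}{\epsilon^2}\Big(\chi+\tau_q+\frac{\sigma^2\bar\tau_q}{N\epsilon^2}\Big).\tag{3}$$

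**Corollary 3.2.** *If $T\le\mathcal T$, then $\mathfrak M(T)\ge c\epsilon$. If $T\ge\mathcal T\log_2(\sigma/\epsilon)$, then $\mathfrak M(T)\le C\epsilon$.*

*Proof.* Let $V=\sigma^2\bar\tau_q/(N\epsilon^2)$. For $t\le\tau_q$ we have $b(t)\ge\epsilon/2$. For $\tau_q\le t\le V$ we have $v(t)\ge\epsilon/\sqrt2$. Any other $t$ is at least $(\tau_q+V)/2$, so $L\Delta(t+\chi)/T\ge\epsilon^2/2$ when $T\le\mathcal T$. Conversely, $t=\lceil\tau_q\log_2(\sigma/\epsilon)+V\rceil$ gives $b(t),v(t)\le2\epsilon$. ∎

The mixing times $\tau_1,\dots,\tau_{q-1}$ do not occur in (3). The worst agent matters only when $\epsilon\le\sigma/N$.

**Corollary 3.3.** *Restrict to algorithms that query common points and observe, in each round, only the average of the $N$ replies. Then Theorem 3.1 holds with $\chi=1$, even on the subclass $f_1=\dots=f_N$.*

*Proof.* The method of Appendix A uses only averages. Replacing $F_i$ by $F_i-f_i+f$ in a hard instance makes all local objectives equal, and changes neither the noise nor the averaged replies. ∎

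**UD-SGD with Smooth Samples:** For a set $S\subseteq[N]$, define
$$\sigma_S=\frac1N\sum_{i\in S}\sigma_i,\qquad \bar\tau_S=\frac1N\sum_{i\notin S}\tau_i,\qquad U_S=\frac1{N^2}\sum_{i\notin S}\sigma_i^2\tau_i .$$
Let $\hat\sigma^2=\frac1N\sum_i\sigma_i^2$. We run (1) from $\theta_0^i=0$ and write $\theta_n=\frac1N\sum_i\theta_n^i$.

**Theorem 3.4.** *Let Assumptions 2.1–2.3 hold. For every $S$ with $\gamma L(1+\Omega+\bar\tau_S)\le1/64$,*
$$\frac1T\sum_{n<T}\mathbb E\|\nabla f(\theta_n)\|^2\le C\Big[\frac\Delta{\gamma T}+\gamma LU_S+\sigma_S^2+\gamma^2L^2\Omega^2(\zeta+\hat\sigma)^2+\frac{\hat\sigma}{NT}\sum_{i\notin S}\sigma_i\tau_i\Big].$$
*The last term can be dropped if the chains start in stationarity.*

The proof is in Appendix C. The set $S$ enters only the analysis, and the mixing times of its members are irrelevant. In the setting of (3), take a stationary start, $S=\{1,\dots,q-1\}$ and a tuned step size. Then UD-SGD reaches error $C\epsilon$ within
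$$C\,\frac{L\Delta}{\epsilon^2}\Big(1+\bar\tau_q+\frac{\sigma^2\bar\tau_q}{N\epsilon^2}+\frac{\Omega(\zeta+\sigma)}\epsilon\Big)$$
rounds. Smooth samples thus replace the quantile $\tau_q$ by the trimmed mean $\bar\tau_q$. This term also fails to decrease with $N$, and the next result shows that UD-SGD cannot avoid it.

**Theorem 3.5.** *Suppose $M\ge1$ agents have $\tau_i\ge\tau$ and $\sigma_i\ge\sigma$, where $\tau$ is an integer, and let $p=M/N$. Let $\mathbf W_n=\mathbf J$, $\gamma L\le1$, $L\Delta\ge(p\sigma)^2$ and $\gamma Lp\tau\ge C\log(2N\tau)$. For every $T\ge2\tau$, there is a stationary instance satisfying Assumptions 2.1–2.3 with $\zeta=0$ on which*
$$\frac1T\sum_{n<T}\mathbb E\|\nabla f(\theta_n)\|^2\ge c(p\sigma)^2 .$$

The proof is in Appendix D. In the setting of (3), apply it for each $M\ge q$, with $\tau=\tau_M$ and noise level $\epsilon N/M$. An error below $c\epsilon$ requires $\gamma L\tau_M/N\le C\log(2N\tau_1)/M$ for all these $M$. Summing over $M$ gives $\gamma L\bar\tau_q\le C\log^2(2N\tau_1)$.

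## 4 Examples

We evaluate the minimax rate in three situations.

**A Fixed Population:** As $T\to\infty$, the term $b$ becomes negligible and
$$\mathfrak M(T)\asymp\Big(\frac{L\Delta}{T}\cdot\frac1{N^2}\sum_i\sigma_i^2\tau_i\Big)^{1/4}.$$
This has the additive form of the covariance in [1].

**Identical Agents:** If $(\sigma_i,\tau_i)=(\sigma,\tau)$, the error is of order $\epsilon$ at the horizon
$$\frac{L\Delta}{\epsilon^2}\Big(\chi+\tau\log_2\frac\sigma\epsilon+\frac{\tau\sigma^2}{N\epsilon^2}\Big).$$
Linear speedup ends by $N\asymp\sigma^2/(\epsilon^2\log(\sigma/\epsilon))$. No number of agents removes the factor $\tau$, and the logarithm is necessary.

**Upgrading Some Agents:** Start from identical agents, with $N\ge\sigma^2/\epsilon^2$ and $\chi=1$. Giving i.i.d. samplers to all but $q$ of them still leaves a cost of $\tau L\Delta/\epsilon^2$, a saving of only a logarithm. Dividing every mixing time by $k$ saves a factor $k$. Hence the advantage of upgrading only a few agents, found asymptotically in [1], can reverse in the finite-time worst case.

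## 5 Conclusion

The worst-performing agent leads the pack only at accuracies below $\sigma/N$. At coarser accuracies, a quantile of the mixing times governs the minimax rate, and a trimmed mean governs UD-SGD on smooth samples. Both costs arise because the iterate carries information about samples that the chains have not yet forgotten. The minimax rate under per-sample smoothness remains open.

## Appendix A. Proof of the Upper Bound in Theorem 3.1

For $\gamma\le1/L$ and any vector $g$, smoothness gives
$$f(\theta-\gamma g)\le f(\theta)-\tfrac\gamma2\|\nabla f(\theta)\|^2+\tfrac\gamma2\|g-\nabla f(\theta)\|^2.\tag{4}$$
In particular $\|\nabla f(0)\|^2\le2L\Delta$. Returning $0$ therefore handles the term $\sqrt{L\Delta}$ and every $t$ with $T<2t+\chi$.

Otherwise, run $\lfloor T/(2t+\chi)\rfloor$ phases, starting from $0$. In each phase the agents hold a common point $\theta$ and wait $t$ rounds. They average their gradients at $\theta$ over the next $t$ rounds, and then spread these averages through the graph in $\chi$ rounds. All agents move to $\theta-g/L$, where $g$ is the mean of the averages.

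Condition on the history up to the first round of a phase. The agents' averaged errors $\bar\xi_i$ are independent, and (2) gives
$$\|\mathbb E\bar\xi_i\|\le4\sigma_i2^{-t/\tau_i},\qquad \mathbb E\|\bar\xi_i\|^2\le\sigma_i^2\min\Big\{1,\frac4t\sum_{k\ge0}2^{-\lfloor k/\tau_i\rfloor}\Big\}\le\frac{9\sigma_i^2\tau_i}{\tau_i+t}.$$
Thus $\mathbb E\|g-\nabla f(\theta)\|^2\le16b(t)^2+9v(t)^2$. Return the point of a uniformly chosen phase. Summing (4) yields
$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\frac{8L\Delta(t+\chi)}T+16b(t)^2+9v(t)^2.\qquad∎$$

## Appendix B. Proof of the Lower Bound in Theorem 3.1

We build three instances, one for each of $\chi$, $v$ and $b$. Until B.5 we use normalized units, with noise budgets $s_i>0$ and an even number $D\ge2$ of stages.

### B.1 Templates and Their Embedding

Fix the following $C^\infty$ nondecreasing functions on $\mathbb R$:

- $\psi$ equals $0$ on $(-\infty,\frac1{16}]$ and $1$ on $[\frac18,\infty)$, and $\Psi(u)=\psi(u/2)$.
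- $\phi$ is the identity on $[-1,1]$, with $\phi'\le1$ everywhere and $\phi'=0$ outside $[-2,2]$.
- $\operatorname{sg}$ is odd and equals $1$ on $[1,\infty)$.

Let $y=(y_1,\dots,y_D)\in(\mathbb R^m)^D$. Write $u_j$ for the first coordinate of $y_j$ and $e_u$ for the corresponding basis vector. Put $u_0=1$ and
$$h=\sum_{j=1}^Dh_j,\qquad h_j=-\Psi(u_{j-1})(2+u_j),\qquad \mathcal Y=\{y:\max_j\|y_j\|\le2\}.$$

A *template* consists of stationary chains obeying Assumption 2.1 and smooth functions $\tilde F_i(y,x)$. Let $\tilde f_i$ be their stationary means and $\tilde f=\frac1N\sum_i\tilde f_i$. The template is *admissible* if, on $\mathcal Y$,
$$-4D\le\tilde f\le0,\quad\|\nabla^2\tilde f\|\le C,\quad\|\nabla\tilde f-\nabla h\|\le\frac{c_0}2,\quad\|\nabla\tilde F_i-\nabla\tilde f_i\|\le\frac{s_i}2,\tag{5}$$
where $c_0$ is the universal constant of Lemma B.1.

For matrices $\mathbf G_j\in\mathbb R^{d\times m}$ and $\theta=(\theta_{[1]},\dots,\theta_{[D]})\in(\mathbb R^d)^D$, define
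$$F_i(\theta,x)=\tilde F_i(y,x)+\tfrac12\|\theta\|^2,\qquad y_j=\mathbf G_j^T\rho(\theta_{[j]}),\qquad\rho(z)=\frac z{\sqrt{1+\|z\|^2}}.$$
Call $\mathbf G=(\mathbf G_j)_j$ *good* if all singular values of all $\mathbf G_j$ lie in $[0.9,1.1]$. In that case $y\in\mathcal Y$ for every $\theta$.

**Lemma B.1.** *There are universal $c_0,L_0>0$ with the following property. For an admissible template and good $\mathbf G$, Assumption 2.2 holds with parameters $(L_0,4D,s_i)$, and $u_D\le1/32$ implies $\|\nabla f(\theta)\|\ge c_0$.*

*Proof.* With $\omega=(1+\|z\|^2)^{-1/2}$, the Jacobian of $\rho$ is $\omega(I-\rho\rho^T)$. It has norm at most 1 and is Lipschitz with a dimension-free constant. Each block $\nabla_{y_j}\tilde f$ is bounded, and the Hessian terms that involve $\nabla^2\rho$ are block diagonal. The first claim now follows from (5) and the chain rule.

For the second claim, let $j$ be the first index with $u_j\le1/4$. Then $\alpha=-\partial_{u_j}h\in[1,C]$. Put $z=\theta_{[j]}$ and $a=\mathbf G_je_u$. Block $j$ of the gradient of $h(y)+\frac12\|\theta\|^2$ is
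$$g=z-\alpha\nabla\rho(z)a,\qquad\text{where}\quad\langle a,\rho(z)\rangle\le\tfrac14,\quad 0.9\le\|a\|\le1.1 .$$
Suppose $g=0$. Then $z=\alpha\omega^3a$, so $\|\rho(z)\|\le0.28$ and $\omega^2\ge0.92$. But $\|\rho(z)\|=\alpha\omega^4\|a\|>0.7$, a contradiction.

The vectors $a,z$ lie in a plane, and $\|g\|\ge\|z\|-C$. Compactness therefore gives $\|g\|\ge2c_0$ for a universal $c_0>0$. Replacing $h$ by $\tilde f$ changes the gradient by at most $c_0$. ∎

From now on the entries of $\mathbf G$ are independent $\mathcal N(0,1/d)$, so $\mathbf G$ is good with probability tending to 1 as $d\to\infty$. We count the output as a query in round $T$. Let $V_j(n)\subseteq\mathbb R^m$ be the span of the vectors $\nabla_{y_j}\tilde F_i$ over all queries of all agents before round $n$.

**Lemma B.2.** *Fix a template and $\delta>0$. With probability at least $1-Dm(NTQ+1)/(d\delta^2)$, every query in every round $n$ satisfies $\operatorname{dist}(y_j,V_j(n))\le\delta$ for all $j$.*

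*Proof.* Fix $j$. Condition on the chains, the algorithm's randomness and the other matrices. The run accesses $\mathbf G_j$ only through products $\mathbf G_j^Tz$ with $\|z\|\le1$, and products $\mathbf G_jg$ with $g=\nabla_{y_j}\tilde F_i$. Within each round, reveal products of the first kind first. Every $z$ and $g$ is then determined by earlier products. Let $Z$ and $V$ be the spans of those used so far, and let $\Pi$ denote orthogonal projection.

Given the products so far, $\Pi_{Z^\perp}\mathbf G_j\Pi_{V^\perp}$ has the law of the same projection of an independent copy of $\mathbf G_j$. This follows by induction: in orthonormal bases determined by the past, each new product reveals at most one row or column of that Gaussian matrix.

Consequently, when Gram–Schmidt adds a unit vector $e$ to $Z$, the quantity $\|\Pi_{V^\perp}\mathbf G_j^Te\|^2$ has conditional mean at most $m/d$. Since $V$ only grows, Cauchy–Schwarz bounds every $\operatorname{dist}(y_j,V_j(n))^2$ by the sum of these quantities. The sum has mean at most $(NTQ+1)m/d$. Apply Markov's inequality and a union bound over $j$. ∎

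Call a template *hard* if, for some $d$, every algorithm satisfies
$$\mathbb P(\mathbf G\text{ is good and the output has }u_D\le1/32)\ge1/2 .$$
Suppose a template is hard and admissible. By Lemma B.1 and averaging over $\mathbf G$, every algorithm then has a fixed good $\mathbf G$ on which $\mathbb E\|\nabla f(\hat\theta)\|\ge c_0/2$.

**Progress times.** In B.3 and B.4 we work on the event that $\mathbf G$ is good and the conclusion of Lemma B.2 holds, with $\delta\le1/64$. Both templates satisfy, on $\mathcal Y$,
$$u_{j-1},u_j\le1/32\quad\Longrightarrow\quad\nabla_{y_j}\tilde F_i=0.\tag{6}$$
Let $n_0=0$. Let $n_j$ be the first round with a query having $u_j>1/32$, or $\infty$ if there is none. By (6), $V_j(n)=\{0\}$ for $n\le\min(n_{j-1},n_j)$. Hence every finite $n_j$ exceeds $n_{j-1}$, and $V_j(n_{j-1})=\{0\}$. For hardness it suffices to bound the probability that $n_D\le T$.

**Gates.** Define
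$$\Gamma_j(u)=\Psi(u_{j-1})\prod_{l\ge j}\big(1-\psi(u_l)^2\big).$$
At each point at most one $\Gamma_j$ is nonzero. The others have zero gradient there, since they are nonnegative. Moreover $\|\nabla\Gamma_j\|\le C$, because $\sum_lp_l\prod_{l'\ne l}(1-p_{l'})\le1$ for $p_l=\psi(u_l)^2\in[0,1]$. If $u_l<1/16$ for all $l\ge j$, then $\Gamma_j=\Psi(u_{j-1})$ in a neighborhood.

### B.2 The Communication Term

**Lemma B.3.** *If $T\le(D-1)\chi$, there is a hard admissible template.*

*Proof.* Use one-state chains, and choose two agents at distance $\operatorname{diam}(\mathcal G)$. One holds $N\sum_{j\text{ odd}}h_j$, the other holds $N\sum_{j\text{ even}}h_j$, and the rest hold $0$. If $N=1$, the agent holds $h$. Then $\tilde f=h$, whose Hessian is tridiagonal with bounded entries on $\mathcal Y$, so (5) holds.

Consider a reference run in which $h_j$ is omitted from all replies before round $(j-1)\chi$. Only $h_j$ and $h_{j+1}$ involve $\mathbf G_j$. Information needs $\chi$ rounds to pass between their holders, so the queries made by the holder of $h_{j+1}$ before round $j\chi$ are independent of $\mathbf G_j$. Likewise, the output is independent of $\mathbf G_D$.

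With probability tending to 1 as $d\to\infty$, uniformly over algorithms, these queries all have $u_j\le1/32$ and the output has $u_D\le1/32$. On that event each omitted term vanishes near the query in question, so the reference run equals the true run. ∎

### B.3 The Variance Term

**Lemma B.4.** *Let $t\ge1$ and $T\le Dt$. If $\nu^2:=N^{-2}\sum_is_i^2\tau_i/(\tau_i+t)\ge C$, there is a hard admissible template.*

*Proof.* Each agent's state is $(k,\varsigma)\in[A]\times\{\pm1\}$, where $A$ is large. At each step, agent $i$ redraws its state uniformly with probability $1-2^{-1/\tau_i}\le1/\tau_i$. Coupling the redraws verifies Assumption 2.1. Set $a_i=s_i^2\tau_i/(N\nu^2(\tau_i+t))$, so that
$$\frac1N\sum_ia_i=1,\qquad\sum_i\Big(1+\frac t{\tau_i}\Big)\frac{a_i^2}{s_i^2}=\frac1{\nu^2}.\tag{7}$$
Write $y_j=(u_j,r_j)$ with $r_j\in\mathbb R^{N\times A}$, and define
$$\tilde F_i=h-\sum_j\Gamma_j(u)\big[(a_i-1)u_j+c_1s_i\varsigma\,r_{j,i,k}\big].$$
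Then $\tilde f=h$. The properties of the gates give (6), and they give (5) for a small universal $c_1$.

In rounds $n_{j-1}\le n<n_j$, every query has $u_l\le1/32$ for all $l\ge j$. Therefore
$$\nabla_{y_j}\tilde F_i=-\Psi(u_{j-1})(a_ie_u+c_1s_i\varsigma\,e_{i,k}).$$
Except with probability $N(T+1)^2/A$, no agent draws the same label $k$ twice. Assume this, and let $m_{ij}$ count the labels that agent $i$ holds during these rounds. By Cauchy–Schwarz, every $(u,r)\in V_j(n_j)$ satisfies
$$u^2\le c_1^{-2}\|r\|^2\sum_im_{ij}a_i^2/s_i^2 .$$
If $n_j\le T$, take a query of round $n_j$ with $u_j>1/32$ and project its block $y_j$ onto $V_j(n_j)$. The projection has $u>1/64$ and $\|r\|\le2$. Hence $\sum_im_{ij}a_i^2/s_i^2\ge(c_1/128)^2$.

Let $R_i$ count the redraws of agent $i$ up to round $T$. Then $\sum_jm_{ij}\le D+R_i$, so $n_D\le T$ implies
$$\sum_i(D+R_i)a_i^2/s_i^2\ge D(c_1/128)^2.$$
Since $\mathbb ER_i\le Dt/\tau_i$, the left side has mean at most $D/\nu^2$ by (7). When $\nu^2\ge C$, the inequality therefore has probability at most $1/4$. Taking $A$ and then $d$ large finishes the proof. ∎

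### B.4 The Memory Term

**Lemma B.5.** *Let $t\ge1$ be an integer, $T\le Dt/2$ and $p_i=2^{-t/\tau_i}$. If $B:=\frac1N\sum_is_ip_i\ge C$, there is a hard admissible template.*

*Proof.* **The chains.** The state of agent $i$ is a key $k_i\in\{\pm1\}$ and an age in $\{0,\dots,t\}$. With probability $1-2^{-1/\tau_i}$ the chain resets to a uniform key and age 0. Otherwise it keeps the key and increases the age by one, up to $t$. This chain is ergodic, and coupling the resets verifies Assumption 2.1. In stationarity the key is uniform and independent of the age, and the age equals $t$ with probability $p_i$.

**The functions.** Write $y_j=(u_j,w_j,r_j)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$ and $\bar w_j=\frac1N\sum_lw_{j,l}$. For a small $\kappa\in(0,1/64)$, set
$$H=256N,\qquad\lambda=\frac\kappa{64N},\qquad\delta=\frac\lambda4,\qquad a_i=\frac{s_ip_i}B .$$
For even $j$, put $\tilde u_j=u_j$. For odd $j$, put
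$$\tilde u_j=u_j+\frac\kappa N\sum_lr_{j,l}\operatorname{sg}(r_{j,l}/\lambda),\qquad\mu_{ij}=\frac{\mathbb 1\{\mathrm{age}_i=t\}}{p_i}\big(1-k_i\operatorname{sg}(r_{j,i}/\lambda)\big).$$
Define
$$\begin{aligned}\tilde F_i={}&-\sum_{j}\Psi(\tilde u_{j-1})(2+u_j)-\sum_{j\text{ odd}}\Psi(u_{j-1})\big[H(w_{j,i}-\bar w_j)+\kappa k_ir_{j,i}\big]\\&+\sum_{j\text{ odd}}\Gamma_{j+1}(\tilde u)\,\lambda\phi(u_{j+1}/\lambda)\,(1-a_i\mu_{ij}).\end{aligned}\tag{8}$$
The second sum forces every agent's key into $r_j$. The third removes the direction $u_{j+1}$ from agent $i$'s reply when its key is recorded there.

**Admissibility.** We have $\mathbb Ek_i=0$, $\mathbb E\mu_{ij}=1$, $\sum_i(w_{j,i}-\bar w_j)=0$ and $\frac1N\sum_ia_i=1$. Hence $\tilde f$ is exactly the first term of (8). On $\mathcal Y$,
$$|\tilde u_j-u_j|\le2\kappa,\qquad\|\nabla\tilde u_j-e_u\|\le C\kappa,\qquad\|\nabla^2\tilde u_j\|\le\frac{C\kappa}{N\lambda}\le C.$$
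So $\nabla^2\tilde f$ is block tridiagonal with bounded blocks, and $\|\nabla\tilde f-\nabla h\|\le C\kappa\sqrt D$.

Next, $|\mu_{ij}-1|\le2/p_i$, $\|\nabla\mu_{ij}\|\le C/(p_i\lambda)$ and $|\lambda\phi|\le2\lambda$. At most one gate is active, so
$$\|\nabla\tilde F_i-\nabla\tilde f_i\|\le C\kappa\sqrt D+Ca_i/p_i=C\kappa\sqrt D+Cs_i/B.$$
Thus (5) holds when $B\ge C$ and $\kappa$ is small enough. Also $u_j\le1/32$ implies $\tilde u_j<1/16$, which gives (6).

Now fix an odd $j$ with $n_{j-1}<\infty$.

**Step 1: progress records every unchanged key.** Suppose agent $l$ keeps the key $k_l$ from round $n_{j-1}$ through round $n$. We claim that every query in round $n$, by any agent, satisfies
$$u_j>1/32\quad\Longrightarrow\quad k_lr_{j,l}>\lambda.\tag{9}$$
Consider the linear functional
$$\Lambda(u,w,r)=\frac{k_lr_l}\kappa-\frac uN-\frac{w_l}H,\qquad\|\Lambda\|\le\frac2\kappa .$$
We show by induction on $n$ that $\Lambda$ vanishes on $V_j(n)$. This holds at $n=n_{j-1}$, where $V_j(n)=\{0\}$.

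If it holds at $n$, then $|\Lambda(y_j)|\le2\delta/\kappa$ for every query of that round. A query with $u_j>1/32$ therefore has
$$\frac{k_lr_{j,l}}\kappa>\frac1{32N}-\frac2H-\frac{2\delta}\kappa=\frac1{64N},$$
which is (9).

To complete the induction, note from (8) that $\nabla_{y_j}\tilde F_i$ is a linear combination of
$$g_i=e_u+H\Big(e_{w_i}-\frac1N\sum_{i'}e_{w_{i'}}\Big)+\kappa k_ie_{r_i},\qquad\nabla\tilde u_j,\qquad\operatorname{sg}'(r_{j,i}/\lambda)\,e_{r_i}.$$
For every $i$,
$$\Lambda(g_i)=\mathbb 1\{i=l\}-\tfrac1N-\big(\mathbb 1\{i=l\}-\tfrac1N\big)=0.$$
The other two vectors have coefficient zero unless $u_j>1/32$. In that case (9) gives $\partial_{r_{j,l}}\tilde u_j=\kappa k_l/N$ and $\operatorname{sg}'(r_{j,l}/\lambda)=0$, so $\Lambda$ annihilates both. Hence $\Lambda$ vanishes on $V_j(n+1)$.

**Step 2: the next direction stays hidden.** We know that $V_{j+1}(n)=\{0\}$ for $n\le n_j$. Let $n_j\le n\le n_{j-1}+t$, and suppose $V_{j+1}(n)=\{0\}$. All queries through round $n$ then have $|u_{j+1}|\le\delta<\lambda$. In particular $n<n_{j+1}$, so they also have $u_l\le1/32$ for every $l>j$. At such a query, (8) gives
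$$\nabla_{y_{j+1}}\tilde F_i=\big[-\Psi(\tilde u_j)+\Psi(\tilde u_j)(1-a_i\mu_{ij})\big]e_u=-\Psi(\tilde u_j)\,a_i\mu_{ij}\,e_u.$$
This vanishes unless $u_j>1/32$ and agent $i$ has age $t$. If the age is $t$, the key has not changed since round $n_{j-1}$, because $n-t\le n_{j-1}$. Then (9) with $l=i$ gives $\mu_{ij}=0$. The gradient thus vanishes in every case, and $V_{j+1}(n+1)=\{0\}$.

By induction, $n_{j+1}>n_{j-1}+t$ for every odd $j$ with $n_{j-1}<\infty$. Hence $n_D>Dt/2\ge T$, whatever the paths of the chains. Taking $d$ large finishes the proof. ∎

### B.5 Rescaling

Let $\mathcal R=\mathcal R(T)$ and $\eta=c_2\mathcal R$, for a small universal $c_2$. Put $s_i=\sigma_i/\eta$, and let $D$ be the largest even integer not exceeding $L\Delta/(4L_0\eta^2)$. Since $\mathcal R\le\sqrt{L\Delta}$, we have $D\ge\max\{2,L\Delta/(8L_0\eta^2)\}$.

If $T\le(D-1)\chi$, apply Lemma B.3. Otherwise $1\le\chi<2T/D$, and $t=\lceil2T/D\rceil$ satisfies
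$$\frac{L\Delta(t+\chi)}T\le\frac{6L\Delta}D\le48L_0\eta^2\le\frac{\mathcal R^2}4 .$$
By the definition of $\mathcal R$, either $v(t)$ or $b(t)$ is at least $\mathcal R/4$. So either $\nu=v(t)/\eta$ or $B=b(t)/\eta$ is at least $1/(4c_2)$, and Lemma B.4 or B.5 applies.

In every case there is a hard admissible template. Replace the embedded losses by
$$\frac{L_0\eta^2}L\,F_i\Big(\frac{L\theta}{L_0\eta},x\Big).$$
They satisfy Assumption 2.2 with parameters $(L,\Delta,\sigma_i)$, and gradients are multiplied by $\eta$. Therefore $\mathfrak M(T)\ge c_0c_2\mathcal R/2$. ∎

## Appendix C. Proof of Theorem 3.4

Write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. For a sequence, write $[Z]=(\frac1T\sum_{n<T}\|Z_n\|_2^2)^{1/2}$.

### C.1 Consensus

Let $\Xi_n^2=\frac1N\sum_i\|\theta^i_n-\theta_n\|_2^2$. Stack the iterates and the sampled gradients as the rows of $\Theta_n$ and $G_n$. Then
$$(I-\mathbf J)\Theta_n=-\gamma\sum_{s<n}\mathbf W_{n-1}\cdots\mathbf W_s(I-\mathbf J)G_s .$$
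Since $G_s$ is independent of $\mathbf W_s,\dots,\mathbf W_{n-1}$, we get $\Xi_n\le\gamma\Omega\max_{s<n}(L\Xi_s+\hat\sigma+\zeta)$. By induction, $\Xi_n\le2\gamma\Omega(\hat\sigma+\zeta)$.

### C.2 Decomposition of the Markovian Noise

Let $\mathcal F_n$ be generated by all the matrices $\mathbf W_s$ and by the chains up to time $n$. We decompose each agent's noise on its own time scale. Fix $i\notin S$, and write $\tau=\tau_i$ and $m=\lfloor n/\tau\rfloor$. For $0\le k\le m$, put
$$A_{k,n}=\xi_i(\theta_{k\tau},X_n^i),\qquad D^i_{k,n}=\mathbb E[A_{k,n}\mid\mathcal F_{(k+1)\tau}]-\mathbb E[A_{k,n}\mid\mathcal F_{k\tau}].$$
Telescoping gives $\xi_i(\theta_n,X^i_n)=\sum_{k\le m}D^i_{k,n}+I^i_n+R^i_n$, where $I_n^i=\mathbb E[A_{0,n}\mid\mathcal F_0]$ and
$$R_n^i=\xi_i(\theta_n,X_n^i)-A_{m,n}+\sum_{k=1}^m\mathbb E[A_{k,n}-A_{k-1,n}\mid\mathcal F_{k\tau}].$$
The map $\xi_i$ is $2L$-Lipschitz in $\theta$ and has mean zero at each $\theta$. So (2) yields
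$$\|D^i_{k,n}\|\le6\sigma_i2^{k-m},\qquad\|I_n^i\|\le\sigma_i\min\{1,2^{1-m}\},$$
$$\|R_n^i\|\le2L\|\theta_n-\theta_{m\tau}\|+4L\sum_{k=1}^m2^{k-m}\|\theta_{k\tau}-\theta_{(k-1)\tau}\|.\tag{10}$$

Let $M_n,I_n,R_n$ be the sums of $\sum_kD^i_{k,n}$, $I^i_n$ and $R^i_n$ over $i\notin S$, divided by $N$. We claim that, for deterministic weights $w_n$,
$$\Big\|\sum_nw_nM_n\Big\|_2^2\le CU_S\sum_nw_n^2.\tag{11}$$

Put $Y_k^i=\sum_{n\ge k\tau_i}w_nD^i_{k,n}$. For fixed $i$, these are martingale differences in $k$. For $i\ne l$ and $k\tau_i\le k'\tau_l$, condition on $\mathcal F_{k'\tau_l}$ and the whole path of chain $i$. Then $Y_k^i$ is known and $Y^l_{k'}$ has mean zero. Thus all the $Y^i_k$ are orthogonal. By Cauchy–Schwarz,
$$\|Y_k^i\|^2\le72\sigma_i^2\tau_i\sum_{n\ge k\tau_i}w_n^2\,2^{k-\lfloor n/\tau_i\rfloor}.$$
Summing over $k$ and $i$ proves (11).

We also have $[I]^2\le\frac{4\hat\sigma}{NT}\sum_{i\notin S}\sigma_i\tau_i$. Under a stationary start, the vectors $\sum_nw_nI_n^i$ are independent, centered and orthogonal to every $Y^l_k$. Their squared norms are at most $8\sigma_i^2\tau_i\sum_nw_n^2$. In that case we absorb $I_n$ into $M_n$, which preserves (11), and set $I_n=0$.

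### C.3 Descent

Write $\theta_{n+1}=\theta_n-\gamma(\nabla f(\theta_n)+M_n+e_n)$. By C.1 and C.2,
$$[e]\le[R]+E_0,\qquad E_0=\sigma_S+2\gamma L\Omega(\hat\sigma+\zeta)+[I].$$
Let $a_s=\|\nabla f(\theta_s)+e_s\|_2$. By (11), for $n'\le n$,
$$\|\theta_n-\theta_{n'}\|_2\le\gamma\sum_{n'\le s<n}a_s+C\gamma\sqrt{(n-n')U_S}.$$
Substituting into (10) gives
$$\|R_n^i\|_2\le8\gamma L\sum_{s<n}2^{-\lfloor(n-s)/\tau_i\rfloor}a_s+C\gamma L\sqrt{\tau_iU_S}.$$
Put $G=[\nabla f(\theta)]$. Young's convolution inequality and Jensen's inequality give
$$[R]\le16\gamma L\bar\tau_S(G+[e])+C\gamma L\sqrt{\bar\tau_SU_S}.$$
Since $\gamma L\bar\tau_S\le1/64$, it follows that
$$[e]\le G/3+C\sqrt{\gamma LU_S}+CE_0.\tag{12}$$

We remove $M_n$ with a damped version of the virtual iterates used for correlated noise in [22]. Let $z_0=0$ and $z_{n+1}=(1-\gamma L)z_n+\gamma M_n$. By (11), $L\|z_n\|_2\le C\sqrt{\gamma LU_S}$. The points $\theta'_n=\theta_n+z_n$ satisfy
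$$\theta'_{n+1}=\theta'_n-\gamma\big(\nabla f(\theta_n)+e_n+Lz_n\big).$$
This direction differs from $\nabla f(\theta_n')$ by at most $\|e_n\|+2L\|z_n\|$. Summing (4) along $\theta'_n$ gives
$$G\le\sqrt{2\Delta/(\gamma T)}+[e]+3L[z].$$
Insert (12), absorb $G/3$ into the left side, and square. ∎

## Appendix D. Proof of Theorem 3.5

**The instance.** Number the $M$ agents $1,\dots,M$, and give the others one-state chains. Agent $i\le M$ draws i.i.d. uniform symbols $a_n^i\in[A]$, $n\in\mathbb Z$, where $A\ge8\tau$. Its state is the window $x=(x_0,\dots,x_{\tau-1})=(a_n^i,\dots,a^i_{n-\tau+1})$, which mixes exactly in $\tau$ steps. Write $\mathbf a_n=(a_n^1,\dots,a_n^M)$. For a small universal $c_3$, set
$$\mu=c_3L,\qquad\ell=\sigma/L,\qquad\alpha=\gamma\mu\ell/N,\qquad\varrho=\gamma\mu p .$$

Let $\theta=(r,z)$, with $r\in\mathbb R^{M\times A}$ and one coordinate $z_{\mathbf a}$ for each $\mathbf a\in[A]^M$. Put $e(\mathbf a)=\sum_ie_{i,a^i}$ and
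$$\Phi(r,z)=\alpha^2\sum_{\mathbf a,\mathbf a'}\Big[1-\psi\big(\|r/\alpha-e(\mathbf a)+e(\mathbf a')\|^2\big)\Big]\phi(z_{\mathbf a}/\alpha).$$
The sum runs over pairs that differ in every entry, and $\psi,\phi$ are as in B.1. The summands have disjoint supports, so $|\Phi|\le2\alpha^2$, $\|\nabla_z\Phi\|\le\alpha$ and $\|\nabla^2\Phi\|\le C$.

Let $\Pi_{i,x}$ keep the coordinates $z_{\mathbf a}$ whose entry $a^i$ occurs in the window $x$. Define
$$F_i=\frac{p\mu}2\|z\|^2-\mathbb 1\{i\le M\}\,\mu\Big[\ell(r_{i,x_0}-r_{i,x_1})+\Phi(r,z)+\frac{1+\nu}2\,\ell^2\phi\Big(\frac{\|\Pi_{i,x}z\|^2}{\ell^2}\Big)\Big],$$
where $\nu\in[-1,1]$ solves
$$\varrho^2\alpha^2\sum_{s=0}^{\tau-3}(1+\nu\varrho)^{2s}=\ell^2.\tag{13}$$
Such a $\nu$ exists by continuity. At $\nu=-1$ the left side is at most $\varrho\alpha^2\le\ell^2$. At $\nu=1$ its last term is at least $\ell^2$. Indeed, $\varrho\le1$ and $\varrho\tau\ge c_3C\log(2N\tau)$ with $C$ large, so $\tau\ge6$, $\varrho\alpha/\ell\ge1/(N\tau^2)$ and $(1+\varrho)^{\tau-3}\ge2^{\varrho\tau/2}\ge N\tau^2$.

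**The assumptions.** Each $F_i$ has Hessian of norm at most $C\mu$. The noise is at most $C\mu\ell$ for $i\le M$, and zero otherwise. A given symbol lies in a stationary window with probability at most $\tau/A$, and the term linear in $r$ has mean zero. Hence $f(0)=0$, $f\ge-2p\mu\alpha^2\ge-(p\sigma)^2/L$, and
$$\|\nabla_zf\|\ge p\mu\big((1-2\tau/A)\|z\|-\alpha\big).\tag{14}$$
Replacing $F_i$ by $F_i-f_i+f$ leaves the iteration unchanged. For small $c_3$, the resulting instance satisfies Assumptions 2.1–2.3 with $\zeta=0$.

**The trajectory.** For large $A$, with probability at least $1/2$ no agent repeats a symbol between times $-\tau$ and $T$. On this event, induction on $n$ gives the following description of the run.

- We have $r_n=\alpha(e(\mathbf a_{n-1})-e(\mathbf a_{-1}))$, and $\nabla_r\Phi=0$ there.
- At step $n\ge1$, the term $\Phi$ moves $z_{\mathbf a_{n-1}}$ from $0$ to $\varrho\alpha$ and affects no other coordinate. At step $0$ it has no effect.
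- Each later step multiplies that coordinate by $1+\nu\varrho$ while $\mathbf a_{n-1}$ remains in the windows, and by $1-\varrho$ afterwards.
- For $i\le M$, the quantity $\|\Pi_{i,X_n^i}z_n\|^2$ is a partial sum of (13). It is at most $\ell^2$, so $\phi'=1$ in the last term of $F_i$.

For $n\ge\tau$ this sum is complete, so $\|z_n\|\ge\ell$. Then (14) gives $\|\nabla f(\theta_n)\|\ge p\mu\ell/2=c_3p\sigma/2$. Since $T\ge2\tau$, this covers at least half of the iterates. ∎

## Appendix E. Limitations

1. Theorem 3.1 concerns the class in which only $f$ must be $L$-smooth. The local losses in (8) are infinitely differentiable, but their curvature and dissimilarity are large. Corollary 3.3 removes the dissimilarity for methods that use averaged replies. Under Assumption 2.3, our lower bound covers only constant-step UD-SGD with full averaging.
2. The lower bounds use high dimension, and they assume that an agent can evaluate only its current sample. Storing and re-evaluating past samples is a different model.
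3. The rates are worst-case over chains with given mixing times, and the algorithms are tuned using the problem parameters. History-dependent samplers such as self-repellent walks are not covered.
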